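# Non-convex nested Benders decomposition: a counterexample and a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Füllner and Rebennack for *non-convex nested Benders decomposition* (NC-NBD). The theorem cannot be proved as stated: on a two-stage problem satisfying all of its assumptions, the optimality gap never falls below 2/3. We give a short, self-contained proof of a corrected version. We keep the original assumptions, use consistent tie-breaking, and require that the violation of the copy constraints is driven to zero. Then NC-NBD finds an approximately feasible point of certified near-optimal cost in finitely many steps. We recover finite termination with an exactly feasible ε-optimal solution under either of two changes to the outer step. The first adds a proximal term and requires inner semicontinuous feasible sets. The second needs no further assumption on the problem, but solves a continuous projection problem over all stages.

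**Keywords** Nested Benders decomposition · Mixed-integer nonlinear programming (MINLP) · Global optimization · Convergence analysis

**Mathematics Subject Classification** 90C26 · 90C11 · 49M27

## 1 Introduction

We study the convergence of NC-NBD, a method of Füllner and Rebennack [8] for multistage non-convex mixed-integer nonlinear programs (MINLPs).

Nested Benders decomposition [2] approximates value functions from below by affine cuts, which in general cannot be tight without convexity. Zou, Ahmed and Sun [14] obtain tight Lagrangian cuts for binary states. For general states, nonlinear cuts are used by Ahmed, Cabral and Freitas Paulo da Costa [1] and, together with a regularization, by Zhang and Sun [13].

NC-NBD embeds such ideas in the adaptive relaxation scheme of Burlacu, Geißler and Schewe [3]. An inner loop solves a mixed-integer linear (MILP) relaxation to a tolerance $\widehat\varepsilon$. An outer loop uses the resulting cuts to construct a feasible solution, and refines the relaxation unless the gap is at most $\varepsilon$. The cuts are studied further, for multistage MILPs, in [9]. The main result of [8], Theorem 4.8, makes three claims:

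- **(a)** If every MILP is solved exactly in finitely many steps and the method runs forever with $\varepsilon=0$, the lower bounds tend to the optimal value and the outer loop solutions tend to an optimal solution.
- **(b)** For $\varepsilon=\widehat\varepsilon>0$, an infinite run converges to an $\widehat\varepsilon$-optimal solution.
- **(c)** For $\varepsilon>\widehat\varepsilon>0$, the method stops with an $\varepsilon$-optimal solution.

**We do not prove this theorem as stated, because it is false.** The claim on the lower bounds in (a) is correct. The rest of (a), as well as (b) and (c), fails on a problem with two variables. We are not aware of an earlier counterexample.

Our proof of the corrected theorem is shorter than the published argument. In [8], following [1], the inner loop is analyzed through regularized value functions, their Lipschitz continuity, and a backward induction over convergent subsequences. General analyses of related methods use covering or volume arguments [7,12,13], which also yield complexity bounds. We need none of these tools. NC-NBD refines its binary approximation when a forward pass repeats, and we look only at those iterations. There the last cuts were built for the current trajectory, so one telescoping sum bounds the gap. In the outer loop, we pass to the limit in the inner stopping test. This avoids the estimate of the MILP optimal values in [8] and the Lipschitz continuity of the objective.

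Several ingredients are known. The test multiplier in Lemma 4.1 and the finiteness of the set of cuts at a fixed precision come from [8]. Telescoping along a greedy trajectory is standard, see [5] and [12, Lemma 3.2]. The shrinking of the simplices is due to [3,10], and the cluster point argument is classical for outer approximation [11]. We prove these facts in the form in which we use them.

Our contributions are the following.

1. We give a short proof that the inner loop is finite for $\widehat\varepsilon>0$, under the assumptions of [8] and consistent tie-breaking (Theorem 4.2).
2. We prove (a)–(c) for the *inner loop* solutions, with approximate feasibility in (c), provided that the copy constraints are enforced asymptotically (Theorem 4.4). In case (a), this proviso is automatic.
3. Under the same proviso, we prove (a)–(c) for exactly feasible *outer loop* solutions (Theorem 4.5). This requires either a proximal term and inner semicontinuous feasible sets, or a projection over all stages.
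4. We refute the original statement (Theorem 5.1).

Convergence of solutions is always meant in the sense of cluster points.

Sect. 2 states the problem and Sect. 3 the algorithm. Sect. 4 contains the convergence results and Sect. 5 the counterexample. Sect. 6 concludes, and the remaining proofs are in the appendices.

## 2 Problem formulation

With $x_0=0$, the problem is

$$
(P)\qquad v:=\min\Big\{\sum_{t=1}^T f_t(x_t,y_t)\ :\ (x_t,y_t)\in M_t(x_{t-1}),\ t=1,\dots,T\Big\},
$$

where

$$
M_t(z):=\{(x,y)\in X_t\times Y_t:\ g_t(z,x,y)\le0,\ h_t(z,x,y)=0\}.
$$

The sets $X_t$ and $Y_t$ are compact boxes in which some components are restricted to integers. The box of $X_t$ is $\prod_j[0,U_{tj}]$, and $X_0=\{0\}$. We write $M_t:=\{(z,x,y):z\in X_{t-1},\ (x,y)\in M_t(z)\}$. Assumptions (A1)–(A5) are numbered as in [8].

**(A1).** All $f_t$, $g_t$ and $h_t$ are continuous.

**(A2)** (Complete recourse). $M_t(z)\neq\emptyset$ for all $t$ and all $z\in X_{t-1}$.

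A *trajectory* is a point $w=(w_1,\dots,w_T)$ with $w_t=(z_t,x_t,y_t)\in X_{t-1}\times X_t\times Y_t$. Here $z_t$ is a local copy of $x_{t-1}$. The trajectories form a compact set. Throughout, $\|\cdot\|$ is the 1-norm or its induced matrix norm. Writing $f_t(w_t)$ for $f_t(x_t,y_t)$, we define the cost, the copy residual and the infeasibility by

$$
f(w):=\sum_t f_t(w_t),\qquad r(w):=\sum_t\|x_{t-1}-z_t\|,
$$

$$
\operatorname{viol}(w):=r(w)+\sum_t\big(\|g_t(w_t)^+\|+\|h_t(w_t)\|\big).
$$

These functions are continuous. A trajectory is *feasible* if $\operatorname{viol}(w)=0$. It is *$\varepsilon$-optimal* if it is feasible and $f(w)\le v+\varepsilon$.

## 3 Non-convex nested Benders decomposition

### 3.1 The NC-NBD principle

Outer iteration $\ell=1,2,\dots$ has three steps.

1. The inner loop is applied to a MILP relaxation of $(P)$. It returns a trajectory $\widehat w^\ell$ and a lower bound $\underline v^\ell$.
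2. A feasible trajectory $\overline w^\ell$ is computed, and $\overline v^\ell:=\min_{k\le\ell}f(\overline w^k)$. If $\overline v^\ell-\underline v^\ell\le\varepsilon$, the method stops with the best feasible trajectory found.
3. The relaxation is refined at $\widehat w^\ell$. All cuts are kept.

Our description contains two extra parameters, a residual tolerance $\delta_\ell\in(0,\infty]$ and a proximal weight $\kappa_\ell\ge0$. **The method of [8] is the case $\delta_\ell=\infty$, $\kappa_\ell=0$.**

### 3.2 Piecewise linear relaxations

The functions in $(P)$ are affine in the variables and in finitely many continuous nonlinear terms $\gamma\in\Gamma$. The box on which $\gamma$ is defined is subdivided into finitely many simplices. The MILP selects an *active* simplex $S_\gamma$ containing the argument of $\gamma$. It replaces $\gamma$ by a variable confined to a band, obtained by shifting the affine interpolant on $S_\gamma$ by the maximal interpolation errors. Step 3 bisects a longest edge of every simplex that is active at $\widehat w^\ell$.

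This yields relaxed costs $\widehat f_t^\ell$ and relaxed sets $\widehat M_t^\ell\subseteq X_{t-1}\times X_t\times Y_t$. Let $\widehat M^\ell:=\prod_t\widehat M_t^\ell$ and $\operatorname{osc}(\gamma,S):=\max_S\gamma-\min_S\gamma$. We use three properties of the construction.

- **(R1)** $\widehat M^\ell_t$ is compact, and $\widehat f^\ell_t$ is finite and lower semicontinuous.
- **(R2)** $M_t\subseteq\widehat M_t^{\ell+1}\subseteq\widehat M_t^\ell$ and $\widehat f_t^\ell\le\widehat f_t^{\ell+1}\le f_t$.
- **(R3)** There is a constant $C$ such that, for all $\ell$ and all $w\in\widehat M^\ell$ with active simplices $S_\gamma$,

$$
E^\ell(w):=\sum_t\Big(f_t(w_t)-\widehat f^\ell_t(w_t)+\|g_t(w_t)^+\|+\|h_t(w_t)\|\Big)\le C\sum_{\gamma\in\Gamma}\operatorname{osc}(\gamma,S_\gamma).
$$

Property (R1) holds for any bounded MILP model. Property (R2) is required in [8, Sect. 3.4.2], and can be enforced by retaining the earlier models. For (R3), the interpolation error and the shifts are at most $\operatorname{osc}(\gamma,S_\gamma)$. Hence the substitute for $\gamma$ differs from $\gamma$ by at most twice this amount.

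The value functions of the relaxation are $\widehat Q^\ell_{T+1}:=0$ and

$$
\widehat Q_t^\ell(x):=\inf\{\widehat f_t^\ell(w_t)+\widehat Q^\ell_{t+1}(x_t):\ w_t\in\widehat M_t^\ell,\ z_t=x\}.
$$

By (R2), they are non-decreasing in $\ell$, and $\widehat v^\ell:=\widehat Q_1^\ell(0)\le v$.

### 3.3 The inner loop

We fix $\ell$ and omit it where possible.

#### 3.3.1 Regularization and forward pass

For penalty factors $\sigma_t>0$, which may depend on $\ell$, let

$$
F(w):=\sum_t\big(\widehat f_t(w_t)+\sigma_t\|x_{t-1}-z_t\|\big).
$$

**(A3)** (Exact penalization). For each $\ell$, every minimizer of $F$ over $\widehat M$ satisfies $r(w)=0$.

Thus $\min_{\widehat M}F=\widehat v$. On the existence of such factors, see [6].

The method maintains cut approximations $\mathfrak Q_t$ on $X_{t-1}$ for $t=2,\dots,T$, and $\mathfrak Q_{T+1}:=0$. They start as continuous piecewise linear underestimators of $\widehat Q_t^1$, for instance constants. In iteration $i$, the forward pass computes a trajectory $w^i$ by solving, for $t=1,\dots,T$,

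$$
\min_{w_t\in\widehat M_t}\ \widehat f_t(w_t)+\sigma_t\|x^i_{t-1}-z_t\|+\mathfrak Q^i_{t+1}(x_t).\tag{1}
$$

The optimal value for $t=1$ is denoted by $\mathrm{LB}^i$.

#### 3.3.2 Binary approximation

Component $j$ of $x_t$ is encoded by $K_{tj}$ bits with weights $2^{k-1}U_{tj}/(2^{K_{tj}}-1)$, $k=1,\dots,K_{tj}$. Integer components may use their exact binary expansion instead. The weights form a matrix $B_t$ with $K_t$ columns, and $X_t\subseteq B_t[0,1]^{K_t}$. The *mesh size* $d$ is the largest distance, over all $t$, from a point of $X_t$ to $B_t\{0,1\}^{K_t}$.

If $w^i=w^{i-1}$, the approximation is *refined*: every component that does not use an exact expansion receives one more bit. Infinitely many refinements therefore imply $d\to0$.

#### 3.3.3 Backward pass

For $t=T,\dots,2$, write $B=B_{t-1}$ and $K=K_{t-1}$. Choose $\lambda\in\{0,1\}^K$ such that the *anchor* $B\lambda$ is nearest to $x^i_{t-1}$. Define

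$$
\mathcal L(\pi):=\min\{\widehat f_t(w_t)+\mathfrak Q_{t+1}^{i+1}(x_t)-\pi^\top\zeta:\ w_t\in\widehat M_t,\ \zeta\in[0,1]^K,\ B\zeta=z_t\}.\tag{2}
$$

Let $\pi$ solve the Lagrangian dual

$$
\max\{\mathcal L(\pi)+\pi^\top\lambda:\ \|\pi\|_\infty\le l_t\},\tag{3}
$$

where $l_t\ge\sigma_t\|B\|$ is fixed between refinements. The projected cut is the continuous piecewise linear function

$$
\phi(x):=\max\{\mathcal L(\pi)+\pi^\top\zeta:\ \zeta\in[0,1]^K,\ B\zeta=x\},\tag{4}
$$

and $\mathfrak Q_t^{i+1}:=\max\{\mathfrak Q_t^i,\phi\}$.

**(A4).** For each $\ell$ there is a $\rho$ such that, for every generated cut and every $x\in X_{t-1}$, the constraint $B\zeta=x$ in (4) has an optimal multiplier $\eta$ with $\|\eta\|_\infty\le\rho$.

By linear programming duality, $\eta$ is a supergradient of $\phi$ at $x$. Hence

$$
\phi(a)\le\phi(x)+\rho\|a-x\|\qquad\text{for all }x\in X_{t-1},\ a\in B[0,1]^K.\tag{5}
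$$

**Lemma 3.1** *Assume (A1) and (A2). Throughout outer iteration $\ell$, we have $\mathfrak Q_t\le\widehat Q_t^\ell$ and $\mathrm{LB}^i\le\widehat v^\ell\le v$. The lower bounds never decrease during the run.*

*Proof* We use induction over the cuts in the order of their creation. Old cuts stay valid because $\widehat Q_t^\ell$ is non-decreasing in $\ell$. For a new cut, take $\zeta\in[0,1]^K$ and $w_t\in\widehat M_t$ with $B\zeta=z_t=x$. By (2) and the induction hypothesis,

$$
\mathcal L(\pi)+\pi^\top\zeta\le\widehat f_t(w_t)+\widehat Q_{t+1}(x_t).
$$

Optimizing over $\zeta$ and $w_t$ gives $\phi(x)\le\widehat Q_t(x)$. The bound on $\mathrm{LB}^i$ follows from (1). Finally, the first-stage objective only increases and its feasible set only shrinks. □

#### 3.3.4 Stopping

After the backward pass, $\mathrm{LB}^{i+1}$ is computed. The loop stops if one of its trajectories $w\in\{w^1,\dots,w^i\}$ satisfies

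$$
F(w)\le\mathrm{LB}^{i+1}+\widehat\varepsilon\qquad\text{and}\qquad r(w)\le\delta_\ell.\tag{6}
$$

It then returns $\widehat w^\ell:=w$ and $\underline v^\ell:=\mathrm{LB}^{i+1}$. Only the first condition is tested in [8], but the analysis there treats the returned point as feasible for the MILP, that is, as if $r(w)=0$. The second condition is a weak form of this requirement.

**Remark 3.2** The following conventions are part of the algorithm throughout.

- For a given dual problem (3), only finitely many different solutions can be returned. In [8], this is ensured by using basic solutions.
- Ties in (1) are broken consistently: the same objective and feasible set yield the same solution. This is implicit in [8, Sect. 4.1], where finitely many cuts are taken to force a refinement.
- The inner upper bound is reset for each MILP, and the returned trajectory is one that passes the test. The pseudocode in [8] carries this bound over, but it need not be valid for a tighter MILP.

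### 3.4 The outer loop

Write $u_t=(x_t,y_t)$, and let $\mathfrak Q_t^{(\ell)}$ be the cut approximation at the end of inner loop $\ell$. Starting from $\overline x_0^\ell=0$, the trajectory $\overline w^\ell$ is defined by $\overline z^\ell_t:=\overline x^\ell_{t-1}$ and

$$
\overline u_t^\ell\in\operatorname*{arg\,min}_{u_t\in M_t(\overline x_{t-1}^\ell)}\ f_t(u_t)+\mathfrak Q^{(\ell)}_{t+1}(x_t)+\kappa_\ell\|u_t-\widehat u_t^\ell\|.\tag{7}
$$

**(A5).** The problems (7) can be solved to global optimality.

The trajectories $\overline w^\ell$ affect only the outer stopping test and the output. They have no influence on the cuts or the relaxations.

## 4 Convergence results

We treat the inner loop first and then let $\ell\to\infty$.

### 4.1 Convergence of the inner loop

The key observation is that a repeated forward pass certifies a small gap.

**Lemma 4.1** *Assume (A1), (A2) and (A4). If $w^i=w^{i-1}$ and $d$ is the mesh size used in backward pass $i-1$, then*

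$$
F(w^i)-\mathrm{LB}^i\le d\sum_{t=2}^T(\sigma_t+\rho).
$$

*Proof* See Appendix A. □

Each repetition also refines the mesh, and an infinite loop cannot avoid repetitions. This gives finiteness.

**Theorem 4.2** *Under (A1)–(A4), for any $\widehat\varepsilon>0$, every inner loop stops after finitely many iterations.*

*Proof* See Appendix B. □

### 4.2 Convergence of the outer loop

The relaxations become exact along the returned trajectories.

**Lemma 4.3** *In a run with infinitely many outer iterations, $E^\ell(\widehat w^\ell)\to0$.*

*Proof* See Appendix C. □

To control the copy residual, we use the following condition on the parameters.

**(C).** $\delta_\ell\to0$, or $\widehat\varepsilon=0$, or $\min_t\sigma_t^\ell\to\infty$.

The last two alternatives are available with the stopping test of [8].

**Theorem 4.4** *Assume (A1)–(A4) and (C). If $\widehat\varepsilon=0$, assume that every inner loop stops. Let NC-NBD run without its outer stopping test. Then*

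$$
\operatorname{viol}(\widehat w^\ell)\to0\qquad\text{and}\qquad\limsup_{\ell\to\infty}\big(f(\widehat w^\ell)-\underline v^\ell\big)\le\widehat\varepsilon.\tag{8}
$$

*Consequently:*

- *(a) If $\widehat\varepsilon=0$, then $\underline v^\ell\to v$ and every cluster point of $(\widehat w^\ell)$ is optimal for $(P)$.*
- *(b) If $\widehat\varepsilon>0$, then $\lim_\ell\underline v^\ell\ge v-\widehat\varepsilon$ and every cluster point of $(\widehat w^\ell)$ is $\widehat\varepsilon$-optimal for $(P)$.*
- *(c) For any $\varepsilon>\widehat\varepsilon$ and $\delta>0$, the test "$\operatorname{viol}(\widehat w^\ell)\le\delta$ and $f(\widehat w^\ell)\le\underline v^\ell+\varepsilon$" is passed after finitely many steps.*

*Proof* See Appendix D. □

To obtain exact feasibility in finite time, it suffices that $\overline w^\ell$ follows $\widehat w^\ell$. This can be achieved stage by stage under an assumption that is not made in [8].

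**(A6)** (Inner semicontinuity). If $z^k\to z$ in $X_{t-1}$ and $u\in M_t(z)$, then there are $u^k\in M_t(z^k)$ with $u^k\to u$.

For example, (A2) implies (A6) if all state variables are integer.

Alternatively, we can fix the integer variables, as in outer approximation [4]. In the *joint outer step*, $\overline w^\ell$ is a feasible trajectory nearest to $\widehat w^\ell$ among those with the same integer components. If there is none, (7) is used. This step is a linear program if all constraints are linear, as in the unit commitment model of [8]. In general, it needs a global solver for a continuous problem over all stages, which may be as hard as $(P)$.

We can now state the corrected form of [8, Theorem 4.8].

**Theorem 4.5** *Assume (A1)–(A5) and (C). Suppose that either (A6) holds and $\kappa_\ell\to\infty$, or the joint outer step is used.*

- *(a) Let $\varepsilon=\widehat\varepsilon=0$, and let every inner loop stop. If NC-NBD does not terminate, then $\underline v^\ell\to v$ and every cluster point of $(\overline w^\ell)$ is optimal for $(P)$. If the optimal solution is unique, $(\overline w^\ell)$ converges to it.*
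- *(b) Let $\varepsilon=\widehat\varepsilon>0$. If NC-NBD does not terminate, then every cluster point of $(\overline w^\ell)$ is $\widehat\varepsilon$-optimal for $(P)$.*
- *(c) Let $\varepsilon>\widehat\varepsilon>0$. Then NC-NBD stops after finitely many steps, and its output is $\varepsilon$-optimal for $(P)$.*

*Proof* See Appendix E. □

## 5 A counterexample

Consider the two-stage problem

$$
\min\{-x+y:\ \gamma(x)\le y,\ x\in[0,1],\ y\in\{0,1\}\},\qquad\gamma(z):=\tfrac19-(1-z)^2.\tag{9}
$$

The first stage chooses $x$ at cost $-x$. The second stage chooses $y$ at cost $y$, subject to $\gamma(z)\le y$ for the copy $z$ of $x$.

On $[0,1]$, the function $\gamma$ is strictly increasing and strictly concave, and $\gamma(2/3)=0$. Thus $y=1$ is always feasible, and $y=0$ is feasible exactly for $x\le2/3$. The unique optimal solution is $(2/3,0)$, and $v=-2/3$. The value function has a jump as in [13, Example 2]. Here the jump lies at a point that bisection never reaches.

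We start NC-NBD with the subdivision $\{[0,1]\}$ and $\mathfrak Q_2=0$, and use $\sigma_2=2$ and $l_2=2\|B\|$.

**Theorem 5.1** *For problem (9) and any $\widehat\varepsilon$, $\delta_\ell$ and $\kappa_\ell$, NC-NBD with the outer step (7) has the following properties.*

- *(a) Every outer loop solution has cost at least $v+2/3$. Hence, for $\varepsilon<2/3$, the method never terminates and no cluster point of $(\overline w^\ell)$ is $\varepsilon$-optimal.*
- *(b) Assumptions (A1)–(A3) and (A5) hold, and the objective is Lipschitz continuous. Optimal basic solutions of (3) can be chosen such that (A4) holds with $\rho=2$ for all $\ell$ and every inner loop stops, even for $\widehat\varepsilon=0$.*

*In particular, each of the three parts of [8, Theorem 4.8] is false.*

*Proof* (a) By concavity, the relaxed constraint is $\gamma^\ell(z)\le y$, where $\gamma^\ell$ is the piecewise linear interpolant of $\gamma$. All breakpoints are dyadic, so strict concavity gives $\gamma^\ell(2/3)<0$. The zero $b_\ell$ of the increasing function $\gamma^\ell$ therefore lies in $(2/3,1)$.

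On $[0,b_\ell]$, Lemma 3.1 gives $0\le\mathfrak Q_2\le\widehat Q_2^\ell=0$. So the first-stage objective $-x+\mathfrak Q_2(x)$ is strictly decreasing on this interval throughout inner loop $\ell$, and $\widehat x^\ell\ge b_\ell$. The first-stage objective in (7) is then also strictly decreasing on $[0,b_\ell]$. Thus $\overline x^\ell\ge b_\ell>2/3$, which forces $y=1$. The cost is $1-\overline x^\ell\ge0$, whereas $\underline v^\ell\le v=-2/3$.

(b) See Appendix F. □

The gap in the published proof is in [8, Appendix G]. There, the limit of the outer upper bounds is estimated by the limit of the costs of the *inner* solutions. In (9), the inner loop can use $y=0$ at states where the true problem requires $y=1$.

**Remark 5.2** Theorem 5.1 shows that the proximal term does not suffice without (A6). Conversely, (A6) does not suffice if $\kappa_\ell=0$. Let the first stage choose $x\in\{0,1\}$ at no cost, let the second stage pay $y=x$, and start with $\mathfrak Q_2=0$. Suppose the inner loop breaks the tie in favor of $x=0$. The multiplier $\pi=-l_2$ is optimal in (3) and leaves $\mathfrak Q_2=0$ unchanged. The oracle for (7) may then return $x=1$ forever, at cost $1$, although $v=0$.

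## 6 Conclusion

Under (A1)–(A4) and (C), the convergence of the lower bounds and inner solutions of NC-NBD, up to the tolerance $\widehat\varepsilon$, rests on two facts. A repeated forward pass bounds the gap by a multiple of the mesh size, and the active simplices shrink.

Convergence of the upper bounds does not follow from the assumptions of [8]. It holds once the feasible solutions follow the inner solutions. This is ensured by a proximal term under (A6), or by a joint outer step for general problems.

## A Proof of Lemma 4.1

*Proof* Write $w=w^i=w^{i-1}$ and $c_t:=\widehat f_t(w_t)+\sigma_t\|x_{t-1}-z_t\|$. Fix $t\ge2$, and let $\phi$ be the stage-$t$ cut of iteration $i-1$, with multiplier $\pi$. It was built from $\mathfrak Q^i_{t+1}$ at an anchor $a=B\lambda$ with $\|a-x_{t-1}\|\le d$.

The vector $\bar\pi:=l_t(2\lambda-\mathbf 1)$ is feasible in (3). Since $\lambda$ is binary, every $\zeta\in[0,1]^K$ satisfies

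$$
\bar\pi^\top(\lambda-\zeta)=l_t\|\lambda-\zeta\|\ge\sigma_t\|a-B\zeta\|\ge\sigma_t\|x_{t-1}-B\zeta\|-\sigma_td.
$$

Inserting this into (2), we see that $\mathcal L(\bar\pi)+\bar\pi^\top\lambda+\sigma_td$ is at least the optimal value of (1) in iteration $i$. That value is $c_t+\mathfrak Q^i_{t+1}(x_t)$. By (4) and the optimality of $\pi$,

$$
\phi(a)\ge\mathcal L(\pi)+\pi^\top\lambda\ge\mathcal L(\bar\pi)+\bar\pi^\top\lambda\ge c_t+\mathfrak Q_{t+1}^i(x_t)-\sigma_td.
$$

By (5), $\mathfrak Q_t^i(x_{t-1})\ge\phi(x_{t-1})\ge\phi(a)-\rho d$. Therefore

$$
c_t\le\mathfrak Q_t^i(x_{t-1})-\mathfrak Q^i_{t+1}(x_t)+(\sigma_t+\rho)d.
$$

Sum over $t=2,\dots,T$ and add $c_1=\mathrm{LB}^i-\mathfrak Q_2^i(x_1)$. □

## B Proof of Theorem 4.2

*Proof* Suppose that the loop never stops.

Assume first that there are only finitely many refinements, so that all $B_t$ and $l_t$ are eventually fixed. If $\mathfrak Q_{t+1}$ is eventually constant, then only finitely many problems (3) occur at stage $t$. They yield finitely many cuts, so $\mathfrak Q_t$ is eventually constant too. Since $\mathfrak Q_{T+1}=0$, this applies to all stages. The forward pass then repeats in every later iteration and triggers further refinements, a contradiction.

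Hence $w^i=w^{i-1}$ for infinitely many $i$, and $d\to0$. By Lemma 3.1 and (A3),

$$
\mathrm{LB}^i\le\widehat v=\min_{\widehat M}F\le F(w^i).
$$

Along these $i$, Lemma 4.1 therefore gives $F(w^i)-\mathrm{LB}^i\to0$ and $F(w^i)\to\min_{\widehat M}F$. By (R1), a further subsequence converges to a minimizer of $F$. Along it, $r(w^i)\to0$ by (A3). Since $\mathrm{LB}^{i+1}\ge\mathrm{LB}^i$, the test (6) is eventually passed, a contradiction. □

## C Proof of Lemma 4.3

*Proof* Consider an $n$-simplex of Euclidean diameter at most $D$, and call an edge *long* if its length exceeds $\frac{\sqrt3}{2}D$. Let $m$ be the midpoint of a longest edge $[p,q]$. Every other vertex $s$ satisfies

$$
\|s-m\|_2^2=\tfrac12\|s-p\|_2^2+\tfrac12\|s-q\|_2^2-\tfrac14\|p-q\|_2^2\le\tfrac34\|p-q\|_2^2\le\tfrac34D^2.
$$

So bisection creates no long edge, and it removes one if there is any. Thus diameters shrink by a factor $\sqrt3/2$ within $n(n+1)/2$ generations.

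For any $\theta>0$, the run therefore contains only finitely many simplices of diameter above $\theta$. Each simplex is active at $\widehat w^\ell$ for at most one $\ell$, because it is then bisected. Hence the diameters of the active simplices tend to zero. The claim follows from (R3) and the uniform continuity of each $\gamma$. □

## D Proof of Theorem 4.4

*Proof* All inner loops stop, by Theorem 4.2 or by assumption. Each alternative in (C) gives $r(\widehat w^\ell)\to0$:

- If $\delta_\ell\to0$, this follows from (6).
- If $\widehat\varepsilon=0$, then $F(\widehat w^\ell)\le\underline v^\ell\le\widehat v^\ell$, so $r(\widehat w^\ell)=0$ by (A3).
- If $\min_t\sigma_t^\ell\to\infty$, we use that (6), Lemma 3.1 and (R2) imply $(\min_t\sigma^\ell_t)\,r(\widehat w^\ell)\le v+\widehat\varepsilon-\sum_t\min_{\widehat M_t^1}\widehat f_t^1$.

By (6) and the definition of $E^\ell$,

$$
\operatorname{viol}(\widehat w^\ell)\le r(\widehat w^\ell)+E^\ell(\widehat w^\ell),\qquad f(\widehat w^\ell)\le\underline v^\ell+\widehat\varepsilon+E^\ell(\widehat w^\ell).
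$$

Lemma 4.3 now gives (8), and hence (c).

The lower bounds converge by Lemma 3.1, and $(\widehat w^\ell)$ has cluster points by compactness. By (8) and continuity, each cluster point $w^*$ is feasible, and

$$
v\le f(w^*)\le\lim_\ell\underline v^\ell+\widehat\varepsilon\le v+\widehat\varepsilon.
$$

This proves (a) and (b). □

## E Proof of Theorem 4.5

*Proof* Suppose that NC-NBD does not terminate, so that Theorem 4.4 applies. We claim that $\|\overline w^\ell-\widehat w^\ell\|\to0$. By compactness, it suffices to show $\overline w^\ell\to w^*$ along any subsequence on which $\widehat w^\ell\to w^*$. The limit $w^*$ is feasible by (8).

*Joint outer step.* For large $\ell$ in the subsequence, $w^*$ and $\widehat w^\ell$ have the same integer components. Hence $\|\overline w^\ell-\widehat w^\ell\|\le\|w^*-\widehat w^\ell\|\to0$.

*Outer step (7).* By Lemma 3.1, $\mathfrak Q^{(\ell)}_{t+1}$ lies between its initial value and $\sum_{s>t}\max f_s$. So $|f_t+\mathfrak Q_{t+1}^{(\ell)}|\le C'$ for a constant $C'$ independent of $\ell$. Suppose that $\overline x^\ell_{t-1}\to x^*_{t-1}$, which is trivial for $t=1$. By (A6), there are $u^\ell\in M_t(\overline x_{t-1}^\ell)$ with $u^\ell\to u_t^*$. Comparing $\overline u_t^\ell$ with $u^\ell$ in (7) gives

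$$
\|\overline u_t^\ell-\widehat u_t^\ell\|\le\|u^\ell-\widehat u_t^\ell\|+2C'/\kappa_\ell\to0.
$$

Thus $\overline u_t^\ell\to u_t^*$, and the claim follows by induction on $t$.

The sequences $(\overline w^\ell)$ and $(\widehat w^\ell)$ therefore have the same cluster points, so (a) and (b) follow from Theorem 4.4. By (8) and the uniform continuity of $f$, we also have $\limsup_\ell(\overline v^\ell-\underline v^\ell)\le\widehat\varepsilon$. For $\varepsilon>\widehat\varepsilon$, this contradicts non-termination. At termination, the output is feasible and has cost $\overline v^\ell\le\underline v^\ell+\varepsilon\le v+\varepsilon$. This proves (c). □

## F Proof of Theorem 5.1 (b)

*Proof* The objective is linear, and (A1), (A2) and (A5) are immediate. Replacing $x$ by $z$ lowers $F=-x+y+2|x-z|$ by at least $|x-z|$, which gives (A3).

The matrix $B$ is a single row. Its largest entry is the last one, $\|B\|>1/2$, and the other entries sum to less than $1/2$. The objective of (3) is

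$$
\min\{y+\pi^\top(\lambda-\zeta):\ y\in\{0,1\},\ \zeta\in[0,1]^K,\ \gamma^\ell(B\zeta)\le y\}.
$$

We distinguish two cases for the anchor $a=B\lambda$.

*Case $a\le b_\ell$.* The point $(y,\zeta)=(0,\lambda)$ bounds the dual value by $0$. So $\pi=0$ is optimal, and $\phi=0$.

*Case $a>b_\ell$.* Then $\lambda_K=1$. Lowering this component by $(a-b_\ell)/\|B\|<1$ gives a $\zeta\in[0,1]^K$ with $B\zeta=b_\ell$. With $y=0$, this bounds the dual value by $2(a-b_\ell)$. The feasible multiplier $\pi=2B^\top$ attains the bound, since $\mathcal L(2B^\top)=\min\{-2b_\ell,-1\}=-2b_\ell$. The cut is $\phi(x)=2(x-b_\ell)$.

So (A4) holds with $\eta\in\{0,2\}$. Both choices are basic solutions of the linear program in $(\theta,\pi)$ with constraints $\theta\le y-\pi^\top\zeta$ and $\|\pi\|_\infty\le l_2$. In the first case, the constraints with $y=0$ and $B\zeta\le b_\ell$ are active and have rank $K+1$. In the second case, those with $y=0$ and $B\zeta=b_\ell$ are active and force $\pi$ to be a multiple of $B^\top$. The active bound $\pi_K=l_2$ fixes this multiple.

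It remains to show that the inner loops stop. Since $b_\ell$ is non-increasing, we always have $\mathfrak Q_2(x)=\max\{0,2(x-b)\}$ for some $b\in[b_\ell,1]$, with $b=1$ initially. The forward pass has the unique solution $(x,z,y)=(b,b_\ell,0)$, and the lower bound is $-b$. If $b=b_\ell$, then (6) holds even for $\widehat\varepsilon=0$. While $b>b_\ell$ and the loop continues, the forward pass repeats and the mesh is refined. So the anchor of $b$ eventually exceeds $b_\ell$, and the resulting cut sets $b=b_\ell$. □
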